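# Discrete Optimal Control without Controllability: The Exact Number of Exceptional Steps in the Jacobi and Legendre Conditions

Claude

*Autonomous unpublished manuscript*

Hilscher and Zeidan proved that the second variation of a discrete optimal control problem is nonnegative at a weak local minimum whose variational system is $M$-controllable. We determine how much of this survives when controllability fails in $d$ dimensions. We consider $C^2$ problems with locally solvable dynamics, fixed initial state, terminal equality constraints, and unconstrained controls. There is always a multiplier, possibly abnormal, and a set of at most $\lfloor d/2\rfloor$ time steps whose removal leaves intervals on each of which the second variation is nonnegative along critical directions. For this multiplier the discrete Legendre condition fails at most $2\lfloor d/2\rfloor$ times. Examples with quadratic data attain both numbers for every $d\ge2$. The standard estimate of the Morse index gives $d$ and $2d$, and the index itself cannot be bounded by $d/2$. A further example shows that the first bound fails for periodic boundary conditions.

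*Key Words:* discrete optimal control; accessory problem; abnormal minimum; controllability; conjugate interval; Legendre condition; open mapping theorem.

## 1. INTRODUCTION

Unless stated otherwise, intervals consist of integers. We write $J:=[0,N]$ and refer to $k\in J$ as the *step* from $k$ to $k+1$. Our subject is the problem of Hilscher and Zeidan [10],

$$
\begin{gathered}
\text{minimize}\quad \mathcal F(x,u):=K(x_{N+1})+\sum_{k=0}^N g(k,x_{k+1},u_k),\\
\Delta x_k=f(k,x_{k+1},u_k),\quad k\in J,\qquad x_0=x^\circ,\qquad \varphi(x_{N+1})=0,
\end{gathered}
\tag{P}
$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $\varphi$ takes values in $\mathbb R^r$. A feasible pair $(\hat x,\hat u)$ is a *weak local minimum* if no feasible pair sufficiently close to it has smaller cost. Our only standing hypothesis is the following.

**(A)** The functions $f(k,\cdot,\cdot)$, $g(k,\cdot,\cdot)$, $K$, $\varphi$ are of class $C^2$, and $I-f_x(k,\hat x_{k+1},\hat u_k)$ is invertible for all $k\in J$.

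By [10, Theorem 3], the second variation is nonnegative at a weak local minimum if the variational system is $M$-controllable. The Jacobi, Riccati, and Legendre conditions for (P) in [10, Theorem 9] all rest on this fact. Let $d$ be the number of dimensions in which the linearized terminal constraint cannot be steered, so that $M$-controllability means $d=0$.

In the calculus of variations, McShane [12] showed that a multiplier with nonnegative second variation still exists when $d=1$. It is classical that this fails for $d=2$. For general $d$, the substitute is an estimate of the Morse index, due to Agrachev and Sarychev [4] and Arutyunov [5]: some multiplier has index at most $d$. A refinement at abnormal points is given in [7], and discrete-time versions in [9, 11].

The index does not say where in time the negative directions are located, whereas the Jacobi and Legendre conditions concern exactly this. We therefore ask two questions about the best multiplier. How many steps must be removed so that the second variation is nonnegative on each remaining interval? At how many steps can the Legendre condition fail? The index estimate gives the upper bounds $d$ and $2d$. We prove that the exact worst-case answers are

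$$
\lfloor d/2\rfloor\qquad\text{and}\qquad 2\lfloor d/2\rfloor ,
$$

for every horizon with $N+1\ge 2\lfloor d/2\rfloor$. Multipliers are allowed to be abnormal, and the second variation is taken on critical directions. These are exactly the feasible directions of [10] whenever a normal multiplier exists. The gain cannot come from a better index estimate, because every multiplier may have index at least $2d/3$ (Remark 2).

The upper bound comes from a new open mapping theorem. The classical one [3, Chapter 20] asks that every covector in the cokernel have as many negative directions as the corank. We show that half as many suffice when they are supported on successive time intervals, even if the intervals depend on the covector.

Several ideas are borrowed. The study of a quadratic map through the negative cones of its scalarizations follows Agrachev and Lerario [1, 2]. The sign argument in Lemma 5 is the one that annihilates the rational Euler class of a bundle of odd rank [13, §9]. Related counts for sums of fixed sets are the Shapley–Folkman estimates [6] and the Carathéodory theorems of Bárány and Karasev [8], in which connectedness lowers the number of summands. Problem (P) has no fixed splitting into summands, and Lemma 4 supplies a replacement from the order of time.

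Section 2 introduces negative intervals and exceptional sets. Section 3 contains the open mapping theorem (Theorem 1). In Section 4 we construct the extremal examples (Theorems 2 and 3) and the periodic counterexample. In Section 5 we derive the optimality conditions (Theorem 4) and state the exact values (Corollary 1).

## 2. PRELIMINARY RESULTS

In this section we define the quantities to be counted. Fix a feasible pair $(\hat x,\hat u)$ satisfying (A), and put

$$
\mathcal A_k:=f_x(k,\hat x_{k+1},\hat u_k),\qquad \mathcal B_k:=f_u(k,\hat x_{k+1},\hat u_k),\qquad M:=\nabla\varphi(\hat x_{N+1}).
$$

For $v=(v_0,\dots,v_N)\in X:=\mathbb R^{m(N+1)}$, the letter $\eta$ denotes the solution of

$$
\Delta\eta_k=\mathcal A_k\eta_{k+1}+\mathcal B_kv_k,\quad k\in J,\qquad \eta_0=0. \tag{1}
$$

**Definition 1** (defect). The *defect* $d$ of $(\hat x,\hat u)$ is the codimension of $\{M\eta_{N+1}:v\in X\}$ in $\mathbb R^r$.

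By (A) and the implicit function theorem, each control $u$ near $\hat u$ determines a unique trajectory $x(u)$ near $\hat x$ starting at $x^\circ$, and $x(\cdot)$ is $C^2$. For $u=\hat u+v$ set

$$
\Phi(v):=\big(\mathcal F(x(u),u)-\mathcal F(\hat x,\hat u),\ \varphi(x_{N+1}(u))\big)\in\mathbb R^{1+r}. \tag{2}
$$

Let $\mathcal H:=\lambda_0g+p^Tf$. Given $\lambda=(\lambda_0,\gamma)\in\mathbb R^{1+r}$, the equations

$$
-\Delta p_k=\mathcal H_x^T,\quad k\in J,\qquad p_{N+1}=M^T\gamma+\lambda_0\nabla K^T(\hat x_{N+1}) \tag{3}
$$

determine $p$ uniquely. Here and below, derivatives of $\mathcal H$ are taken at $(k,\hat x_{k+1},\hat u_k,p_k,\lambda_0)$. We call $\lambda$ a *multiplier* if $\lambda\ne0$, $\lambda_0\ge0$, and $\mathcal H_u=0$ for all $k\in J$. It is *normal* if $\lambda_0>0$. With $\Gamma:=\nabla^2(\lambda_0K+\gamma^T\varphi)(\hat x_{N+1})$, the *second variation* is

$$
\mathcal F_2^\lambda(v):=\frac12\eta_{N+1}^T\Gamma\eta_{N+1}+\frac12\sum_{k=0}^N
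\begin{pmatrix}\eta_{k+1}\\ v_k\end{pmatrix}^{T}
\begin{pmatrix}\mathcal H_{xx}&\mathcal H_{xu}\\ \mathcal H_{ux}&\mathcal H_{uu}\end{pmatrix}
\begin{pmatrix}\eta_{k+1}\\ v_k\end{pmatrix}. \tag{4}
$$

**Lemma 1.** *For all $\lambda\in\mathbb R^{1+r}$ and $v\in X$,*

$$
\lambda^T\Phi'(0)v=\sum_{k=0}^N\mathcal H_uv_k,\qquad \tfrac12\lambda^T\Phi''(0)(v,v)=\mathcal F_2^\lambda(v).
$$

**Proof.** Up to a constant, $\lambda^T\Phi(v)$ equals $L(x(u),u)$, where

$$
L(x,u):=\lambda_0K(x_{N+1})+\gamma^T\varphi(x_{N+1})+\sum_{k=0}^N\big\{\mathcal H(k,x_{k+1},u_k,p_k,\lambda_0)-p_k^T\Delta x_k\big\}.
$$

By (3), the derivatives of $L$ with respect to $x_1,\dots,x_{N+1}$ vanish at $(\hat x,\hat u)$. Since $x'(\hat u)v=\eta$, both formulas follow from the chain rule. ∎

Set $Y:=(\operatorname{Im}\Phi'(0))^\perp$ and $\mathcal D:=\operatorname{Ker}\Phi'(0)$. The multipliers are the nonzero $\lambda\in Y$ with $\lambda_0\ge0$. The subspace $Y\cap\{\lambda_0=0\}$ has dimension $d$, so

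$$
\dim Y\le d+1. \tag{5}
$$

The elements of $\mathcal D$ are the *critical directions*: they satisfy $M\eta_{N+1}=0$ and annihilate the first variation of the cost. If a normal multiplier exists, the first requirement implies the second.

For $0\le a\le b\le N+1$, let $\mathcal D[a,b]$ consist of the $v\in\mathcal D$ such that

$$
v_k=0\ \text{ for } k\notin[a,b-1],\qquad\text{and}\qquad \eta_b=0\ \text{ if } b\le N .
$$

This is the domain of the accessory problem on $[a,b]$. In particular, $\mathcal D[0,N+1]=\mathcal D$.

**Lemma 2.** *These spaces have the following properties.*

**(W1)** *$\mathcal D[a,a]=\{0\}$, and $\mathcal D[a,b]\subseteq\mathcal D[a',b']$ whenever $[a,b]\subseteq[a',b']$.*

**(W2)** *If $b\le a'$, $v\in\mathcal D[a,b]$, and $v'\in\mathcal D[a',b']$, then $v\perp v'$ and $\Phi''(0)(v,v')=0$.*

**Proof.** Let $v\in\mathcal D[a,b]$. By (1) and (A), we have $\eta_k=0$ for $k\le a$. If $b\le N$, we also have $\eta_k=0$ for $k\ge b$. This gives (W1).

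In (W2) we may assume $a'<b'$, so that $b\le N$. Then $\eta_{N+1}=0$, and for each $k$ one of the pairs $(\eta_{k+1},v_k)$, $(\eta'_{k+1},v'_k)$ is zero. Hence $v\perp v'$, and the bilinear form of (4) vanishes at $(v,v')$ for every $\lambda$. Now apply Lemma 1. ∎

**Definition 2** (negative interval, chain). The interval $[a,b]$ is *$\lambda$-negative* if $\mathcal F_2^\lambda$ takes a negative value on $\mathcal D[a,b]$. A *$\lambda$-chain of length $\ell$* is a sequence of $\lambda$-negative intervals $[a_1,b_1],\dots,[a_\ell,b_\ell]$ with $b_j\le a_{j+1}$. We denote by $\nu(\lambda)$ the greatest length of a $\lambda$-chain, and by $\operatorname{ind}(\lambda)$ the number of negative eigenvalues of $\mathcal F_2^\lambda$ on $\mathcal D$.

Property (W2) gives $\nu(\lambda)\le\operatorname{ind}(\lambda)$.

**Definition 3** (exceptional set, Legendre condition). A set of steps $E\subseteq J$ is *exceptional for $\lambda$* if $\mathcal F_2^\lambda\ge0$ on $\mathcal D[a,b]$ whenever $[a,b-1]\cap E=\emptyset$. The *Legendre condition holds at $k\in J$* if $[k,\min\{k+2,N+1\}]$ is not $\lambda$-negative. We denote by $\mu(\lambda)$ the number of $k\in J$ at which it fails.

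**Remark 1.** Suppose that $\lambda_0=1$ and that the invertibility assumption (A3) of [10] holds. For $k<N$, our Legendre condition is then the condition "$T_k\ge0$ on $\mathcal V_{k+1}$" of [10, Corollary 2]. For $k=N$ it is the analogous test on the last state.

Suppose further that the step $a$ is conjugate to an endpoint $b$ in the sense of [10, Definition 5], with strict inequality in the definition of a generalized zero. The computation in the proof of [10, Theorem 5] shows that $[a,b]$ is $\lambda$-negative. Thus $\nu(\lambda)$ bounds the number of successive strictly conjugate intervals, when each one supplies the fixed endpoint for the next.

The next lemma is the classical duality between packing and piercing intervals.

**Lemma 3.** *The smallest exceptional set for $\lambda$ has exactly $\nu(\lambda)$ elements, and $\mu(\lambda)\le2\nu(\lambda)$.*

**Proof.** The members of a chain have no step in common, and each contains a step of any exceptional set $E$. Hence $|E|\ge\nu(\lambda)$.

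Conversely, put $b_0:=0$ and, as long as possible, let $b_j$ be the least $b$ for which $[b_{j-1},b]$ is $\lambda$-negative. This produces a chain of some length $\ell\le\nu(\lambda)$. Let $E:=\{b_1-1,\dots,b_\ell-1\}$. An interval with no step in $E$ lies in some $[b_{j-1},b_j-1]$ or in $[b_\ell,N+1]$, so it is not $\lambda$-negative. Thus $E$ is exceptional.

Finally, if the Legendre condition fails at $k$, then $k\in E$ or $k+1\in E$. ∎

## 3. CHAINS OF NEGATIVE INTERVALS AND OPEN MAPPINGS

This section uses nothing about (P) except (W1) and (W2). Let $\Phi$ be any $C^2$ map between finite-dimensional Euclidean spaces, defined near $0$, with $\Phi(0)=0$. Define $\mathcal D$ and $Y$ as above, let $\Pi$ be the orthogonal projection onto $Y$, and put

$$
Q(v):=\tfrac12\Pi\,\Phi''(0)(v,v),\qquad v\in\mathcal D.
$$

Suppose that subspaces $\mathcal D[a,b]\subseteq\mathcal D$ satisfying (W1) and (W2) are given. For $\lambda\in Y$ we use Definition 2 with $\lambda^TQ$ in place of $\mathcal F_2^\lambda$.

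**Theorem 1** (open mapping theorem). *Let $\ell\ge1$ and $\dim Y\le2\ell$. Assume that every nonzero $\lambda\in Y$ satisfies*

$$
\nu(\lambda)\ge\ell\qquad\text{or}\qquad\operatorname{ind}(\lambda)\ge2\ell-1 .
$$

*Then $\Phi$ maps every neighborhood of $0$ onto a neighborhood of $0$.*

We need two lemmas. The first chooses chains so that the $j$th interval of one covector precedes the $(j+1)$st interval of all nearby covectors.

**Lemma 4** (ordered selection). *Let $Z\subset Y$ be compact, with $\nu(\lambda)\ge\ell$ on $Z$. There exist $\varepsilon,\delta>0$ and intervals $[a_j(\lambda),b_j(\lambda)]$, for $\lambda\in Z$ and $j\in[1,\ell]$, such that*

(i) *$\mathcal D[a_j(\lambda),b_j(\lambda)]$ contains a unit vector $v$ with $\lambda^TQ(v)\le-\varepsilon$;*

(ii) *$b_j(\lambda)\le a_{j+1}(\lambda')$ whenever $j<\ell$, $\lambda,\lambda'\in Z$, and $|\lambda-\lambda'|<\delta$.*

**Proof.** For $j=1,\dots,\ell$ we construct a finite cover of $Z$ by compact sets $Z_{ji}$, together with intervals $[a_{ji},b_{ji}]$ that are $\lambda$-negative for all $\lambda\in Z_{ji}$. Writing

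$$
\beta_0:=0,\qquad \beta_j(\lambda):=\max\{b_{ji}:\lambda\in Z_{ji}\},
$$

we require that

(a) $\beta_{j-1}\le a_{ji}$ on $Z_{ji}$;

(b) for each $\lambda\in Z$, the interval $[\beta_j(\lambda),N+1]$ contains a $\lambda$-chain of length $\ell-j$.

For $j=0$, condition (b) is the hypothesis. Suppose that stage $j-1$ is complete, and fix $\lambda\in Z$. Take a $\lambda$-chain of length $\ell-j+1$ in $[\beta_{j-1}(\lambda),N+1]$, and let $[a,b]$ be its first member. Negativity of an interval is an open condition on the covector, so this is a $\lambda'$-chain for all $\lambda'$ near $\lambda$. The sets of stage $j-1$ are closed and finite in number, so also $\beta_{j-1}(\lambda')\le\beta_{j-1}(\lambda)\le a$ for $\lambda'\in Z$ near $\lambda$.

Attach $[a,b]$ to a compact neighborhood of $\lambda$ in $Z$ on which both statements hold. Finitely many such neighborhoods cover $Z$, and we take them as the $Z_{ji}$. Condition (a) is immediate. Condition (b) is witnessed by the remaining members of the chain belonging to a set that realizes the maximum in $\beta_j(\lambda)$.

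For each $\lambda$ and $j$, choose $i$ with $\lambda\in Z_{ji}$ and put $[a_j(\lambda),b_j(\lambda)]:=[a_{ji},b_{ji}]$. The least eigenvalue of $\lambda^TQ$ on $\mathcal D[a_{ji},b_{ji}]$ is continuous and negative on $Z_{ji}$. Hence (i) holds for some $\varepsilon>0$.

Let $\delta>0$ be smaller than the distance between any two disjoint sets among all the $Z_{ji}$. If $|\lambda-\lambda'|<\delta$, the chosen sets $Z_{ji}\ni\lambda$ and $Z_{j+1,i'}\ni\lambda'$ have a common point $\lambda''$. Then $b_{ji}\le\beta_j(\lambda'')\le a_{j+1,i'}$, which is (ii). ∎

From now on, singular chains have rational coefficients and homology is reduced.

**Lemma 5** (invariant filling). *Let $W=W_1\oplus\dots\oplus W_t$ be a decomposition that is orthogonal both for the scalar product and for a quadratic form $\psi$. Let $i_j$ be the negative index of $\psi$ on $W_j$, and suppose that $\sum_j\lceil i_j/2\rceil\ge\ell$. Let $G:=\{\pm1\}^t$ act by changing the signs of the components, and put $C:=\{v\in W:\psi(v)<0\}$. Then $C\neq\emptyset$, and every $G$-invariant reduced cycle in $C$ of degree at most $2\ell-2$ bounds a $G$-invariant singular chain in $C$.*

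**Proof.** Put $i:=\sum_j i_j\ge1$. The negative spectral subspace of $\psi$ is the sum of those of its restrictions to the $W_j$. Shrinking the complementary component and then normalizing retracts $C$ by deformation onto the unit sphere $S^{i-1}$ of this subspace. Thus the only nonzero reduced homology of $C$ is $\mathbb Q$, in degree $i-1$. The $j$th sign change acts on it by $(-1)^{i_j}$.

If all $i_j$ are even, then $i\ge2\ell$, and every reduced cycle of degree at most $2\ell-2$ bounds. If some $i_j$ is odd, the class of an invariant cycle equals its own negative, so again the cycle bounds. In both cases, average a bounding chain over $G$. ∎

**Proof of Theorem 1.** Put $\kappa:=\dim Y$. If $\kappa=0$, then $\Phi$ is a submersion at $0$. Assume $\kappa\ge1$, and let $S$ be the unit sphere of $Y$.

*Step 1. Nested negative cones.* The open sets $\{\nu\ge\ell\}$ and $\{\operatorname{ind}\ge2\ell-1\}$ cover $S$. Choose compact subsets $Z_1$ and $Z_2$ of them, respectively, whose interiors in $S$ still cover $S$. Apply Lemma 4 to $Z_1$. Decrease $\varepsilon$ so that, for $\lambda\in Z_2$, the form $\lambda^TQ$ has at least $2\ell-1$ eigenvalues not exceeding $-\varepsilon$. Put $\omega:=\varepsilon/(\kappa+1)$.

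Triangulate $S$ so finely that each closed simplex $\sigma$ lies in $Z_1$ or in $Z_2$, has diameter less than $\min\{\delta,1\}$, and satisfies

$$
|(\lambda-\lambda')^TQ(v)|\le\omega|v|^2\qquad\text{for }\lambda,\lambda'\in\sigma,\ v\in\mathcal D. \tag{6}
$$

Order the vertices, so that each simplex is also a singular simplex, and pick a point $\lambda_\sigma\in\sigma$. Say that $\sigma$ is of *type 1* if $\sigma\subseteq Z_1$, and of *type 2* otherwise. All faces of a simplex of type 1 are of type 1.

For $\sigma$ of type 1, set

$$
W_j(\sigma):=\mathcal D\Big[\min_{\lambda\in\sigma}a_j(\lambda),\ \max_{\lambda\in\sigma}b_j(\lambda)\Big],\qquad W(\sigma):=W_1(\sigma)\oplus\dots\oplus W_\ell(\sigma).
$$

By Lemma 4(ii) and (W2), this sum is orthogonal for the scalar product and for every form $\lambda^TQ$. For $\sigma$ of type 2, set $W(\sigma):=\mathcal D$, regarded as a single summand. In both cases define

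$$
\psi_\sigma(v):=\lambda_\sigma^TQ(v)+(\kappa-\dim\sigma)\,\omega|v|^2,\qquad C(\sigma):=\{v\in W(\sigma):\psi_\sigma(v)<0\}.
$$

Since $\kappa\omega<\varepsilon$, the form $\psi_\sigma$ has index at least $1$ on each $W_j(\sigma)$ for type 1, and index at least $2\ell-1$ on $\mathcal D$ for type 2. Hence Lemma 5 applies to $C(\sigma)$, with the group $\{\pm1\}^\ell$ or $\{\pm1\}$, respectively.

If $\tau$ is a proper face of $\sigma$, then $W(\tau)\subseteq W(\sigma)$ by (W1), and $\psi_\sigma\le\psi_\tau$ by (6). Since $\dim\sigma\le\kappa-1$, inequality (6) also gives $\lambda^TQ\le\psi_\sigma$ for $\lambda\in\sigma$. Therefore

$$
C(\tau)\subseteq C(\sigma),\qquad\text{and}\qquad \lambda^TQ(v)<0\quad\text{for }\lambda\in\sigma,\ v\in C(\sigma). \tag{7}
$$

*Step 2. A cycle of critical directions.* By induction on the dimension, we assign to each $\sigma$ a singular chain $\Theta(\sigma)$ in $C(\sigma)$, invariant under the group of $\sigma$, such that $\partial\Theta(\sigma)=\Theta(\partial\sigma)$. For a vertex, take the formal average of the points of one orbit. Its coefficients sum to $1$.

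Let $\dim\sigma\ge1$. By (7), $\Theta(\partial\sigma)$ is a reduced cycle in $C(\sigma)$, of degree at most $\kappa-2\le2\ell-2$. We check that it is invariant. If $\sigma$ is of type 1, so are its faces $\tau$, and the inclusions $W_j(\tau)\subseteq W_j(\sigma)$ show that the group actions agree. If $\sigma$ is of type 2, only invariance under $v\mapsto-v$ is needed, and this map belongs to the group of every simplex. Lemma 5 now provides $\Theta(\sigma)$.

Let $[S]$ be the fundamental cycle of $S$; for $\kappa=1$ it is the difference of the two points. Put $\Xi:=\Theta([S])$. This is a reduced $(\kappa-1)$-cycle in $\mathcal D$. By (7), $Q$ has no zero on its compact support.

*Step 3. The cycle $Q_\#\Xi$ does not bound in $Y\setminus\{0\}$.* Set

$$
V(\sigma):=\{y\in Y:\lambda^Ty<0\text{ for some }\lambda\in\sigma\}.
$$

These sets omit $0$ and increase with $\sigma$. We have $\lambda^T\lambda_\sigma>0$ for $\lambda\in\sigma$, so $V(\sigma)$ is star-shaped about $-\lambda_\sigma$. It contains $-\sigma$, and by (7) it contains $Q(C(\sigma))$.

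The acyclic carrier theorem [14, §13] states that two augmentation-preserving chain maps on a free complex are chain homotopic if they have a common acyclic carrier. Apply it to $Q_\#\Theta$ and to the chain map induced by $\lambda\mapsto-\lambda$, both carried by $V$. It follows that $Q_\#\Xi$ is homologous to the antipodal image of $[S]$, which generates $\widetilde H_{\kappa-1}(Y\setminus\{0\};\mathbb Q)$.

*Step 4. Passage to $\Phi$.* The map $\Phi'(0):\mathcal D^\perp\to Y^\perp$ is an isomorphism. Hence, for small $v\in\mathcal D$ and small $y$ in the target space, there is a $C^2$ function $\chi(v,y)\in\mathcal D^\perp$ with $\chi(0,0)=0$ and

$$
(I-\Pi)\big(\Phi(v+\chi(v,y))-y\big)=0. \tag{8}
$$

Differentiation gives $\chi_v(0,0)=0$, so $\chi(v,0)=O(|v|^2)$. Let $B\subset\mathcal D$ be a closed ball containing the support of $\Xi$, and put

$$
\Psi_{t,y}(v):=t^{-2}\,\Pi\big(\Phi(tv+\chi(tv,y))-y\big),\qquad v\in B.
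$$

Since $\Pi\Phi'(0)=0$, Taylor's formula shows that $\Psi_{t,0}\to Q$ uniformly on $B$ as $t\to0$.

Let $O$ be an open neighborhood of $0$, and let $\rho>0$ be the minimum of $|Q|$ on the support of $\Xi$. Fix $t>0$ so small that, on $B$, we have $|\Psi_{t,0}-Q|<\rho/2$ and $tv+\chi(tv,0)\in O$. For all sufficiently small $y$ we then have $|\Psi_{t,y}-Q|<\rho$ and $tv+\chi(tv,y)\in O$ on $B$.

The linear homotopy from $Q$ to $\Psi_{t,y}$ avoids $0$ on the support of $\Xi$. By Step 3, $(\Psi_{t,y})_\#\Xi$ does not bound in $Y\setminus\{0\}$. But $\Xi$ bounds in $B$, so $\Psi_{t,y}$ must vanish at some $v\in B$. Together with (8), this gives $\Phi(tv+\chi(tv,y))=y$. ∎

## 4. EXTREMAL EXAMPLES

In this section we prove the lower bounds. The building block is the classical example of the cost $-|w|^2$ under the constraint $w^2=0$, where $w\in\mathbb C$. A direct sum of such blocks is not enough, because an abnormal multiplier supported on one block has zero second variation on all the others. We therefore let every constraint act at every distinguished step.

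Throughout the section, $d\ge2$, $s:=\lfloor d/2\rfloor$, and $q:=\lceil d/2\rceil$. We identify $\mathbb C$ with $\mathbb R^2$.

**Theorem 2** (lower bound). *Let $1\le k_1<\dots<k_s\le N$, with $k_{j+1}\ge k_j+2$. There is a problem (P) satisfying (A), with $n=4q$, $m=2q$, $r=d$, and with data that are polynomials of degree at most two in $(x,u)$, such that*

(i) *the zero pair is the unique global minimum, has defect $d$, and admits normal multipliers;*

(ii) *for every multiplier $\lambda$, the Legendre condition fails at the $2s$ steps $k_j-1$, $k_j$, $j\in[1,s]$, and $\nu(\lambda)\ge s$;*

(iii) *no set of at most $s$ steps other than $\{k_1,\dots,k_s\}$ is exceptional for any multiplier.*

**Proof.** The state is $x=(z,y)\in\mathbb C^q\times\mathbb C^q$, with $x_0=0$, and the control is $u\in\mathbb C^q$. Put

$$
w_j=(w_{j1},\dots,w_{jq}):=2z_{k_j+1}-u_{k_j},\qquad j\in[1,s].
$$

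The equations of motion are

$$
\Delta z_k=u_k,\qquad
\Delta y_k=\begin{cases}(w_{j1}^2,\dots,w_{jq}^2)&\text{if }k=k_j,\\ 0&\text{otherwise.}\end{cases}
$$

Along trajectories, $w_j=z_{k_j}+z_{k_j+1}$. The matrix $I-f_x$ is triangular with unit diagonal, so (A) holds. Let $\varphi$ consist of the first $d$ of the real coordinates $\operatorname{Re}y^1,\operatorname{Im}y^1,\dots,\operatorname{Re}y^q,\operatorname{Im}y^q$. The cost is

$$
\mathcal F:=\frac12\sum_{k=0}^N|z_{k+1}|^2+\sum_{j=1}^s\sum_{\alpha=1}^qc_{j\alpha}|w_{j\alpha}|^2,\qquad
c_{j\alpha}:=\begin{cases}-1&\text{if }\alpha=j,\\ \ \ \,1&\text{if }\alpha\ne j.\end{cases} \tag{9}
$$

(i) For a feasible pair and each $\alpha\le s$ we have $\sum_jw_{j\alpha}^2=0$. Consequently,

$$
|w_{\alpha\alpha}|^2\le\sum_{j\ne\alpha}|w_{j\alpha}|^2 .
$$

Hence $\mathcal F\ge\frac12\sum_k|z_{k+1}|^2$, which is positive unless the pair is zero.

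The map $\Phi$ of (2) is homogeneous quadratic. Therefore the defect is $d$, every direction is critical, every $\lambda\ne0$ with $\lambda_0\ge0$ is a multiplier, and $\mathcal F_2^\lambda=\lambda^T\Phi$.

(ii) Regard $\gamma$ as an element of $\mathbb C^q$, with $\operatorname{Im}\gamma_q=0$ if $d$ is odd. Fix $j$, a time $k\in\{k_j,k_j+1\}$, an index $\alpha$, and $\zeta\in\mathbb C$ with $|\zeta|=1$. Let $e_\alpha$ be the $\alpha$th basis vector of $\mathbb C^q$. Consider the direction $v$ for which $z_k=\zeta e_\alpha$ and $z$ vanishes at all other times. The $y$-component of $\eta$ is identically zero, so

$$
v\in\mathcal D[k-1,\min\{k+1,N+1\}].
$$

We have $w_j=\zeta e_\alpha$, and the other $w_{j'}$ vanish. Thus

$$
\mathcal F_2^\lambda(v)=\lambda_0\big(\tfrac12+c_{j\alpha}\big)+\operatorname{Re}(\bar\gamma_\alpha\zeta^2).
$$

For a suitable $\zeta$ this equals

$$
\lambda_0\big(\tfrac12+c_{j\alpha}\big)-|\gamma_\alpha|. \tag{10}
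$$

If $\lambda_0>0$, take $\alpha=j$. If $\lambda_0=0$, take any $\alpha$ with $\gamma_\alpha\ne0$. In either case (10) is negative, so the Legendre condition fails at $k-1$. In particular, the intervals $[k_j-1,k_j+1]$ form a $\lambda$-chain of length $s$.

(iii) By (ii), an exceptional set meets each of the $s$ disjoint sets $\{k_j-1,k_j\}$, and also each of the $s$ disjoint sets $\{k_j,k_j+1\}$. If it has at most $s$ elements, its $j$th element lies in both and so equals $k_j$. ∎

For $N+1=2s$ and $k_j=2j-1$, we obtain a unique global minimum at which the Legendre condition fails at every step, for every multiplier.

On a longer horizon, the same chain length occurs with one scalar control.

**Theorem 3** (lower bound for scalar control). *If $N+1\ge3sq$, there is a problem (P) satisfying (A), with $m=1$, $n=2q+1$, and data of degree at most two, whose unique global minimum has defect $d$ and satisfies $\nu(\lambda)\ge s$ for every multiplier.*

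**Proof.** Take $z,u\in\mathbb R$, $y\in\mathbb C^q$, zero initial state, and $\Delta z_k=u_k$. For $j\in[1,s]$ and $\alpha\in[1,q]$, at the step $k=3((j-1)q+\alpha)-2$ put

$$
w_{j\alpha}:=(z_{k+1}-u_k)+\mathrm i\,z_{k+1},\qquad \Delta y_k=w_{j\alpha}^2e_\alpha .
$$

At all other steps put $\Delta y_k=0$. Keep $\varphi$ and the cost (9). The proof of Theorem 2(i) applies unchanged.

For the above $k$, consider the direction with $z_k+\mathrm iz_{k+1}=\zeta$, where $|\zeta|=1$, and with $z=0$ at all other times. It belongs to $\mathcal D[k-1,k+2]$, and for a suitable $\zeta$ its second variation is again (10). Choosing $\alpha$ as before shows that each interval $[3(j-1)q,\,3jq]$ is $\lambda$-negative. ∎

The next two constructions use the Hopf map

$$
h:\mathbb C^2\to\mathbb R\times\mathbb C,\qquad h(w',w''):=\big(|w'|^2-|w''|^2,\ 2w'\overline{w''}\big),
$$

a standard example in the theory of quadratic maps; see [1]. It satisfies $|h(w)|=|w|^2$. For $\gamma\neq0$, the real form $\gamma^Th$ has the eigenvalues $\pm|\gamma|$, each twice.

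**Remark 2** (the index cannot be halved). In the construction of Theorem 2 take $q=s$, let $w_{j\alpha}$ range over $\mathbb C^2$, replace $w_{j\alpha}^2$ by $h(w_{j\alpha})$, and put $\varphi:=y\in\mathbb R^{3s}$. The zero pair remains the unique global minimum, and its defect is now $3s$. The value (10) is attained on the unit circle of a real plane of vectors $\zeta$. By (W2), every multiplier has index at least $2s$, which is two thirds of the defect.

**Example 1** (periodic boundary conditions). Lemma 4 depends on the linear order of time. On a cycle, $\lfloor d/2\rfloor$ exceptional steps need not suffice.

Let $N=3$, $z_k=(\xi_k,w_k)\in\mathbb R\times\mathbb C^2$, and $\Delta z_k=u_k$. Impose $z_0=z_4$ instead of fixing $z_0$. Minimize $\sum_{k=1}^4(2|w_k|^2-\xi_k^2)$ subject to

$$
h(\xi_1+\mathrm i\xi_3,\ \xi_2+\mathrm i\xi_4)+\sum_{k=1}^4h(w_k)=0. \tag{11}
$$

In real coordinates the first term is

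$$
\big(\xi_1^2-\xi_2^2+\xi_3^2-\xi_4^2,\ \ 2\xi_1\xi_2+2\xi_3\xi_4,\ \ 2\xi_2\xi_3-2\xi_0\xi_1\big).
$$

Each monomial involves one time or two adjacent times. Hence (11) has the form $y_4=0$, where $y_0=0$ and $\Delta y_k$ is quadratic in $(z_{k+1},u_k)$. It implies $\sum\xi_k^2\le\sum|w_k|^2$, so zero is the unique global minimum.

The linear constraint $z_4-z_0=0$ is surjective and has zero multiplier. Thus the defect is $3$, the critical directions are all periodic sequences $z$, and the multipliers are the nonzero $(\lambda_0,\gamma)\in[0,\infty)\times\mathbb R^3$.

In the second variation, $\xi_1^2$ and $\xi_3^2$ have the coefficient $\gamma_1-\lambda_0$, while $\xi_2^2$ and $\xi_4^2$ have the coefficient $-\gamma_1-\lambda_0$. If $\lambda_0>0$, one of these numbers is negative. If $\lambda_0=0$, each $w_k$ separately gives a negative direction. So for every multiplier, two opposite points of the cycle each support a negative direction. The two-step arcs around these points have no step in common. At least two steps must therefore be removed from the cycle, although $\lfloor3/2\rfloor=1$.

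## 5. OPTIMALITY CONDITIONS FOR PROBLEM (P)

We now apply Section 3 to the map (2) and show that the examples of Theorems 2 and 3 are extremal.

**Theorem 4** (necessary conditions without controllability). *Let $(\hat x,\hat u)$ be a weak local minimum for (P) that satisfies (A) and has defect $d$. Then there is a multiplier $\lambda$, possibly abnormal, for which all of the following hold.*

(i) *We have $\nu(\lambda)\le\lfloor d/2\rfloor$. Equivalently, there is a set $E$ of at most $\lfloor d/2\rfloor$ steps such that $\mathcal F_2^\lambda\ge0$ on $\mathcal D[a,b]$ whenever $[a,b-1]\cap E=\emptyset$.*

(ii) *The Legendre condition fails at no more than $2\lfloor d/2\rfloor$ steps.*

(iii) *We have $\operatorname{ind}(\lambda)\le2\lfloor d/2\rfloor$.*

**Proof.** Put $\ell:=\lfloor d/2\rfloor+1$. By (5), $\dim Y\le2\ell$. Suppose that no multiplier satisfies both (i) and (iii). Then every multiplier has $\nu(\lambda)\ge\ell$ or $\operatorname{ind}(\lambda)\ge2\ell-1$.

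Let $e:=(1,0,\dots,0)^T\in\mathbb R^{1+r}$, and define

$$
\widetilde\Phi(v,\xi):=\Phi(v)+|\xi|^2e,\qquad \xi\in\mathbb R^{2\ell-1}.
$$

This map has the same space $Y$ as $\Phi$, and the kernel of its derivative at $0$ is $\mathcal D\times\mathbb R^{2\ell-1}$. By Lemma 2, the subspaces $\mathcal D[a,b]\times\{0\}$ satisfy (W1) and (W2). By Lemma 1, the quadratic form associated with $\lambda\in Y$ is

$$
\mathcal F_2^\lambda(v)+\lambda_0|\xi|^2 .
$$

A nonzero $\lambda\in Y$ with $\lambda_0\ge0$ is a multiplier, so it satisfies the alternative in Theorem 1 by our supposition. If $\lambda_0<0$, the variables $\xi$ give index at least $2\ell-1$.

Theorem 1 therefore yields arbitrarily small $(v,\xi)$ with $\widetilde\Phi(v,\xi)=-\theta e$ for some $\theta>0$. The control $\hat u+v$ and its trajectory form a feasible pair with cost $\mathcal F(\hat x,\hat u)-\theta-|\xi|^2$. This contradicts weak local minimality.

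Hence some multiplier satisfies (i) and (iii). The equivalence in (i) and assertion (ii) follow from Lemma 3. ∎

**Remark 3.** For $d=0$ every multiplier is normal, and Theorem 4 gives the nonnegativity in [10, Theorem 3(ii)]. For $d=1$ it gives the discrete counterpart of McShane's theorem [12]. Assertion (iii) shows that the multiplier in (i) and (ii) can be chosen to satisfy the index estimate of [4, 5, 11] as well.

**Remark 4** (continuous time). The bound $\nu(\lambda)\le\lfloor d/2\rfloor$ also holds for the analogue of (P) with $\dot x=f(t,x,u)$ on a compact real interval, $C^2$ data, and a local minimum in $L^\infty$. There $\Phi$ is $C^2$ on a neighborhood of $0$ in $L^\infty$, and $\mathcal D[a,b]$ is defined in the same way for real $a\le b$. Properties (W1) and (W2) hold for the $L^2$ scalar product, since the sum in (4) is replaced by an integral.

Suppose that every multiplier has a chain of length $\lfloor d/2\rfloor+1$. By compactness, finitely many intervals and directions witness this for all unit multipliers. Restrict $\Phi$ to a finite-dimensional subspace that contains these directions and is mapped by $\Phi'(0)$ onto $\operatorname{Im}\Phi'(0)$. Intersect the spaces $\mathcal D[a,b]$ with it, and number the finitely many endpoints in increasing order. The proof of Theorem 4 then gives a contradiction.

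Combining Theorems 2 and 4 answers both questions of the introduction.

**Corollary 1** (exact numbers). *Let $d\ge2$ and $N+1\ge2\lfloor d/2\rfloor$. Then*

$$
\max\ \min_\lambda\ \nu(\lambda)=\lfloor d/2\rfloor,\qquad\quad \max\ \min_\lambda\ \mu(\lambda)=2\lfloor d/2\rfloor .
$$

*The minima are over all multipliers. The maxima are over all problems (P) with horizon $N$ and arbitrary $n,m,r$, and over all their weak local minima of defect $d$ that satisfy (A). Both maxima are attained by a single problem with data of degree at most two and a unique global minimum.*
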